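# A Short Proof of Greedy Optimality in Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract—** Truong and Kiyavash showed by dynamic programming that a malicious expert maximizes the expected logarithmic loss of a weighted average predictor by lying in every round. We prove their theorem in a few lines. By a classical telescoping identity, the accumulated loss is the logarithm of the initial total weight divided by the final total weight. The malicious expert controls only his own final weight, and always lying makes it smallest. The argument needs no value functions or backward induction, and it shows that lying is optimal on every sample path.

## I. INTRODUCTION

A recommendation system that pools the opinions of several experts has to decide how far to trust each of them. In learning with expert advice, which goes back to Littlestone and Warmuth [1] and Vovk [2], trust is a weight that shrinks when the expert errs.

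An expert who wants to harm such a system seems to face a trade-off. A lie causes loss now, while the truth preserves influence that he can abuse later. The main theorem of Truong and Kiyavash [3, Theorem 2] states that, under logarithmic loss, he should nevertheless always lie. Their proof treats the relative weight as a controlled Markov chain. It bounds differences of value functions at neighboring states by backward induction, and closes the induction with an algebraic identity among the one-step costs.

In this paper, we add up the losses before taking expectations. The sum depends on the adversary's actions only through his final weight, so the trade-off disappears. This gives the full theorem, for every horizon, initial state and accuracy of the honest expert, including the strict preference for lying.

Section II discusses earlier work and Section III states the model. Section IV computes the accumulated loss, and Section V deduces the optimal policy. Section VI concludes.

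## II. RELATED WORK

Truong and Kiyavash introduced the model and proved the theorem [3]. Truong et al. studied the problem further in [4], which we know through the account in [5] and have not compared line by line. Etesami et al. analyzed the absolute loss, using an approximately telescoping logarithmic potential to show that always lying is asymptotically optimal among offline policies [5]. Bayraktar et al. showed that online policies do strictly better for that loss [6].

The identity in Section IV is not new. It is the chain rule for a Bayesian mixture, and it underlies Vovk's aggregating algorithm [2]. Cesa-Bianchi and Lugosi give a textbook treatment [7, Ch. 9], and de Rooij et al. state it as the telescoping of the mix loss [8, Lemma 1]. It is normally used to bound regret. Our contribution is the observation that it solves the adversary's problem in [3] exactly, and we know of no earlier proof along these lines. No result from these works is assumed below.

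## III. PROBLEM FORMULATION

We use the model of [3]. Fix a horizon $N\ge1$ and $\epsilon\in(0,1/2)$. Round $k$ has an arbitrary outcome $y_k\in\{0,1\}$, and expert $i\in\{1,2\}$ predicts $x_k^i\in\{\epsilon,1-\epsilon\}$. The probability that he assigns to the actual outcome is

$$a_k^i=\begin{cases}x_k^i&\text{if }y_k=1,\\ 1-x_k^i&\text{if }y_k=0.\end{cases}$$

He *tells the truth* ($T$) if $a_k^i=1-\epsilon$, and *lies* ($L$) if $a_k^i=\epsilon$. The system runs Algorithm 1.

---

**Algorithm 1** Weighted average prediction

Start from weights $p_0^1,p_0^2>0$. In round $k=1,\dots,N$, predict

$$\hat y_k=\frac{p_{k-1}^1x_k^1+p_{k-1}^2x_k^2}{p_{k-1}^1+p_{k-1}^2}, \tag{1}$$

then observe $y_k$ and set

$$p_k^i=p_{k-1}^i\,a_k^i,\qquad i=1,2. \tag{2}$$

---

In [3] both initial weights are $1$. Allowing arbitrary positive weights also covers play from any intermediate state. The logarithmic loss $l(\hat y_k,y_k)$ is $-\ln\hat y_k$ if $y_k=1$, and $-\ln(1-\hat y_k)$ if $y_k=0$.

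Expert 2 is honest. In each round an independent coin makes him correct with probability $\mu_2\in[0,1]$, whatever expert 1 does. Expert 1 is malicious. Knowing $\mu_2$, the history and the current outcome, he chooses $T$ or $L$, possibly at random, in order to maximize

$$\mathbb E\sum_{k=1}^N l(\hat y_k,y_k). \tag{3}$$

## IV. EFFECT OF FINAL WEIGHTS ON ACCUMULATED LOSS

We first express the accumulated loss in terms of the unnormalized weights.

**Theorem 1** (classical). *On every run of Algorithm 1,*

$$\sum_{k=1}^N l(\hat y_k,y_k)=\ln\frac{p_0^1+p_0^2}{p_N^1+p_N^2}. \tag{4}$$

*Proof.* For either value of $y_k$, (1) and (2) give

$$l(\hat y_k,y_k)=-\ln\frac{p_{k-1}^1a_k^1+p_{k-1}^2a_k^2}{p_{k-1}^1+p_{k-1}^2}=\ln\frac{p_{k-1}^1+p_{k-1}^2}{p_k^1+p_k^2}.$$

The sum over $k$ telescopes. □

## V. OPTIMAL POLICY UNDER LOGARITHMIC LOSS

A lie moves $\hat y_k$ away from $y_k$, so it is the action that maximizes the current loss.

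**Definition 1.** *The greedy policy is the policy under which expert 1 lies in every round.*

**Theorem 2.** *The greedy policy maximizes (3) over all policies, and lying is the unique optimal action in every round and state. Moreover, for each realization of expert 2's coins, always lying yields a strictly larger accumulated loss than any other sequence of actions.*

*Proof.* Fix expert 2's coins. This fixes $p_N^2=p_0^2\,a_1^2\cdots a_N^2$, so the accumulated loss (4) is a strictly decreasing function of

$$p_N^1=p_0^1\,a_1^1\cdots a_N^1\ \ge\ p_0^1\,\epsilon^N.$$

Equality holds exactly when expert 1 always lies. This proves the last claim.

Every policy, even an adaptive or randomized one, produces some sequence of actions on each run. Taking expectations, its value (3) is at most that of the greedy policy, and is strictly smaller if it tells the truth with positive probability. The horizon and initial weights were arbitrary, so the same holds for the rounds remaining from any state. □

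This completes the proof of the main theorem. The two remarks below recover the other results proved in [3].

*Remark 1 (value function).* Suppose that $n$ rounds remain and expert 1 holds a fraction $\rho$ of the total weight. By Theorems 1 and 2, the optimal expected loss over those rounds is

$$-\mathbb E\ln\!\Big(\rho\,\epsilon^n+(1-\rho)(1-\epsilon)^Z\epsilon^{n-Z}\Big),\qquad Z\sim\mathrm{Binomial}(n,\mu_2).$$

Since $(1-\epsilon)^Z\epsilon^{n-Z}\ge\epsilon^n$, this is nondecreasing in $\rho$, which is [3, Theorem 1].

*Remark 2 (other losses).* The sufficient condition in [3] for a general loss follows from an interchange argument, a standard device in scheduling [9].

Index the possible relative weights of expert 1 by $m\in\mathbb Z$ in increasing order. A lie causes expected current loss $c_L(m)$ and moves the state to $m-1$ with probability $\mu_2$. The truth causes $c_T(m)\le c_L(m)$ and moves the state to $m+1$ with probability $1-\mu_2$. Otherwise the state is unchanged. The condition [3, (33)] is that, for all $m$,

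$$\mu_2\big[c_T(m-1)-c_T(m)\big]-(1-\mu_2)\big[c_L(m+1)-c_L(m)\big]\ge0.$$

The left side is the expected loss of playing $LT$ from $m$ minus that of playing $TL$. Both orders give the same distribution of the resulting state. Hence, from any state, the expected loss $J$ of a fixed sequence of $n$ actions satisfies

$$J(TL\cdots L)\le J(LTL\cdots L)\le\dots\le J(L\cdots LT)\le J(L\cdots LL),$$

where the last step uses $c_T\le c_L$. If always lying is optimal from every state with $n-1$ rounds left, then one of the two ends of this chain is the optimal value with $n$ rounds left. By induction from $n=0$, always lying is optimal.

## VI. CONCLUSIONS AND REMARKS

Under logarithmic loss, maximizing the system's loss is the same as minimizing one's own final weight. Building trust therefore never pays, even for an adversary who knows the honest expert's future predictions.

The proof of Theorem 2 uses no property of the honest expert's coins except that the adversary cannot influence them, so they may be correlated or have time-varying accuracy. With the total weight summed over all experts, the same proof covers any number of honest and malicious experts. What it does require is that the loss in each round equal the drop in the logarithm of the total weight. This fails for the square and absolute losses simulated in [3], and we make no claim about them.

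## REFERENCES

[1] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, pp. 212–261, 1994.

[2] V. G. Vovk, "Aggregating strategies," in *Proceedings of the Third Annual Workshop on Computational Learning Theory*, 1990, pp. 371–386.

[3] A. Truong and N. Kiyavash, "Optimal adversarial strategies in learning with expert advice," in *Proceedings of the 52nd IEEE Conference on Decision and Control*, Florence, Italy, Dec. 2013.

[4] A. Truong, S. R. Etesami, J. Etesami, and N. Kiyavash, "Optimal attack strategies against predictors - learning from expert advice," *IEEE Transactions on Information Forensics and Security*, vol. 13, 2018.

[5] S. R. Etesami, N. Kiyavash, V. Leon, and H. V. Poor, "Optimal adversarial policies in the multiplicative learning system with a malicious expert," arXiv:2001.00543, 2020.

[6] E. Bayraktar, H. V. Poor, and X. Zhang, "Malicious experts versus the multiplicative weights algorithm in online prediction," *IEEE Transactions on Information Theory*, vol. 67, pp. 559–565, 2021.

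[7] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *Journal of Machine Learning Research*, vol. 15, pp. 1281–1316, 2014. arXiv:1301.0534.

[9] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I, 3rd ed. Athena Scientific, 2005.
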